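# A Constant-Factor Approximation for Minimum-Cost Metric Meet-in-the-Middle Service Systems with Any Number of Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Service often reaches a client through a succession of meeting points: a facility supplies a regional site, that site supplies a local one, and the client travels to the last site in the chain. We consider designing such a system at minimum total cost. There are $L$ tiers of intermediate sites, each with its own candidate locations and opening costs, and at most $k$ facilities may be built. All travel is measured in one metric. Each supply link is paid for once, and each client's trip is weighted by a demand of at least one. Without the budget and the demands, this is the metric multi-level concentrator location problem, whose published approximation guarantees grow exponentially with $L$. We give a deterministic polynomial-time algorithm whose guarantee is an absolute constant, with $L$ and $k$ part of the input and neither one relaxed. The guarantee holds against the natural flow relaxation, which therefore has constant integrality gap. The constant is very large and has not been optimized. In contrast, for every $L\ge1$ it is NP-hard to approximate the longest trip in the same model within a factor below $L+1$.

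## 1 Introduction

Worrell, Lamperski and Maillart [20] study service systems in which agents, who leave from facilities, meet clients at intermediate locations called *meet-in-the-middle sites*. They locate $k$ facilities and one tier of sites so as to minimize the largest travel cost. Among their directions for further work are fixed costs, demands, and the objective of total travel.

Many systems have several tiers, and the tiers are not interchangeable.

- **Vaccine distribution.** Doses pass through national, regional and district stores before reaching a clinic and then an outreach site. A village that can host an outreach session may be unable to host a cold room.
- **Waste collection.** Refuse passes from bins through collection points and transfer stations to a treatment plant. Each kind of installation has its own admissible locations and its own price.

We study the total cost of such systems. Every open site must be supplied from the tier above it, and the supply trip is paid for once, however many clients lie downstream. Our question is whether the quality of an efficiently computable design must deteriorate as tiers are added. We prove that, up to a constant factor, it need not.

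**Why many tiers are difficult.** Treating the tiers one at a time loses a constant factor per tier, and the losses multiply. Treating the distance scales one at a time also fails. Place $n$ clients at unit spacing on a line, with a facility at one end and $n$ tiers of free sites available everywhere. Repeatedly halving the spacing of the open sites costs $\Theta(n\log n)$. A relay that advances one client per tier costs $O(n)$.

A good algorithm must therefore build relays. A relay consumes tiers, however, and it can only stop where those particular tiers offer inexpensive candidates. It can thus be obstructed by a shortage of tiers or by a shortage of candidates. Most of our analysis shows that the linear relaxation pays for both obstructions.

### 1.1 Summary of contributions

**The multi-tier problem.** Section 2 states the problem and lists its special cases. It also shows that no guarantee independent of $L$ is possible for the longest-trip objective unless P = NP.

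**First principles.** Section 3 summarizes the candidates and opening costs of each tier by a *toll* at each client location. Tolls vary slowly in space and never increase from one tier to the next. They reduce the design task to growing a forest on the client locations alone.

**A constant-factor approximation.** Section 4 contains our main result, Theorem 4.1. For metric travel costs and demands of at least one, a deterministic polynomial-time algorithm finds a design with at most $k$ facilities that costs at most $2\cdot10^9$ times the value of the flow relaxation. The number of tiers, the candidate sets and the nonnegative opening costs are arbitrary.

## 2 Problem statement and related work

We define the problem in Subsection 2.1, discuss special cases and the choice of objective in Subsection 2.2, and review earlier work in Subsection 2.3.

### 2.1 The multi-tier meet-in-the-middle problem

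An instance has a finite set of *nodes* $V$, partitioned into nonempty *tiers* $V_0,\dots,V_{L+1}$, where $L\ge0$. The nodes of $V_0$ are candidate facilities, those of $V_1,\dots,V_L$ are candidate sites, and those of $X:=V_{L+1}$ are clients.

Distances $d$ on $V$ are nonnegative and symmetric, and satisfy the triangle inequality. Distinct nodes may share a location. Each candidate $v$ has an opening cost $f(v)\ge0$, and we set $f=0$ on $X$. Each client $x$ has a demand $a_x\ge1$. There is an integer budget $k\ge1$. All data are rational. By merging clients and adding their demands, we assume that distinct clients are at positive distance.

A *design* opens a set $O\subseteq V\setminus X$ with $|O\cap V_0|\le k$. For $i\ge1$, it gives each open node or client $v\in V_i$ a *supplier* $\operatorname{sup}(v)\in O\cap V_{i-1}$. The goal is to minimize

$$\sum_{v\in O}f(v)+\sum_{v\in O\setminus V_0}d(v,\operatorname{sup}(v))+\sum_{x\in X}a_x\,d(x,\operatorname{sup}(x)).$$

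### 2.2 Special cases and objectives

**One tier of sites.** Take $L=1$ and $f=0$, and let $V_0$ and $V_1$ be copies of the client locations. This is the total-travel version of the model of [20] when client costs are a multiple, at least one, of the metric agent costs. A client who travels to a facility uses the free site at that location.

**Existing facilities.** To locate sites around given facilities, let $V_0$ consist of those facilities at zero cost, and take $k=|V_0|$.

**No sites.** The case $L=0$ contains metric facility location and $k$-median. Hence there is no approximation scheme unless P = NP [12].

**Identical free tiers.** Let $V_0$ be one point, let every site tier be a copy of the whole metric, and take $f=0$ and unit demands. This is the metric Steiner tree problem with depth at most $L+1$.

The objective of [20], the longest trip, behaves differently once the tiers have their own candidates.

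**Proposition 2.1.** *For every fixed $L\ge1$, it is NP-hard to approximate $\max_v d(v,\operatorname{sup}(v))$ within a factor below $L+1$.*

*Proof.* See Appendix A.1. □

### 2.3 Related work

**Hierarchical location.** See [17] for a survey. When every client pays separately for its whole path and there is no facility budget, Aardal, Chudak and Shmoys [1] give a 3-approximation for any number of levels.

The closest earlier results concern shared links, which is our setting. Kantor and Peleg [16] treat level-specific candidate sets, with costs that may be powers of a metric. Drexl [8] treats the metric multi-level concentrator location problem. Both obtain ratios that are constant for a fixed number of levels and exponential in that number. To our knowledge, no published guarantee for this problem is independent of both $L$ and $|V|$.

**Directed and hop-constrained Steiner trees.** Without the budget, our problem is a directed Steiner tree problem on a layered graph, so the $|X|^\varepsilon$-approximation of [5] applies. For general arc costs, the flow relaxation has unbounded integrality gap even with a constant number of layers [21].

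For identical free tiers, Althaus et al. [2] give an $O(\log n)$-approximation for the spanning version on $n$ points, and Böhm et al. [3] give exact algorithms in tree-like metrics. For general costs, Gholami and Hajiaghayi [9] lose a logarithmic factor in both cost and depth.

**Techniques that we borrow.** Our preprocessing uses filtering [19] and the clustering underlying $k$-median rounding [6, 7]. Lemma 3.2 is a variant of the chance-coverage theorem of Harris et al. [14], and our proof builds a hierarchy from the fractional solution in the spirit of [4]. Our deadlines are conditional values-at-risk [18]. Relays are cut into blocks by tour partitioning [13], and their length is bounded with moats [10]. Proposition 2.1 subdivides the usual reduction for the $k$-supplier problem [15]. Basic solutions of linear programs are computed as in [11].

## 3 First principles

We introduce tolls in Subsection 3.1 and use them to build designs in Subsection 3.2. Subsection 3.3 gives a sampling tool.

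### 3.1 Completion costs and tolls

An *arc of tier $i$* is a pair $e=(u,v)\in V_{i-1}\times V_i$. Its *head* is $v$, and its *size* is $|e|:=2d(u,v)+f(v)$.

The *completion cost* $\varphi(u)$ is the cost of the cheapest continuation from $u$ down to any client. Thus $\varphi=0$ on $X$, and

$$\varphi(u):=\min_{v\in V_{i+1}}\{d(u,v)+f(v)+\varphi(v)\},\qquad u\in V_i,\ i\le L.$$

Let $\operatorname{next}(u)$ be a minimizer. For a client $x$, define

$$\psi_x(v):=d(x,v)+\varphi(v),\qquad B(x,r):=\{v\in V:\psi_x(v)\le r\}.$$

On clients, $\psi_x$ is the ordinary distance from $x$. The triangle inequality gives

$$\psi_x(u)\le\psi_x(v)+|e|\quad\text{for every arc }e=(u,v),\tag{1}$$

$$\psi_x(\operatorname{next}(u))+f(\operatorname{next}(u))\le\psi_x(u),\tag{2}$$

$$|\psi_x(v)-\psi_{x'}(v)|\le d(x,x')\le\psi_x(v)+\psi_{x'}(v).\tag{3}$$

We will pay in advance for a set $Q$ of candidates, of total opening cost $f(Q)$. Let $f_Q$ equal $0$ on $Q$ and $f$ elsewhere. The *toll* of client $x$ at tier $i$ is

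$$\tau_i(x):=\min_{v\in V_i}\{\psi_x(v)+f_Q(v)\}.$$

By (2), $\tau_i(x)$ is nonincreasing in $i$. By (3), it is 1-Lipschitz in $x$.

### 3.2 Building a design from a skeleton

To *insert* a client $x$ at tier $t\in\{1,\dots,L\}$ from a client $x'$ has *price*

$$\max\{d(x,x'),\tau_{t-1}(x)\}.$$

A *skeleton* consists of a root set $S_0\subseteq X$ with $1\le|S_0|\le k$ and a list of insertions. Roots count as inserted at tier $0$. Whenever $x$ is inserted at tier $t$ from $x'$, the client $x'$ must have an insertion at a tier less than $t$. A client may be inserted more than once.

**Lemma 3.1.** *Suppose that a skeleton has total price $T$, and let $S$ be its set of inserted clients, including the roots. In polynomial time one can construct a design of cost at most*

$$f(Q)+5\sum_{x\in S_0}\tau_0(x)+11T+5\sum_{x\in X}a_x\max\{d(x,S),\tau_L(x)\}.$$

*Proof.* For $x\in S$, let $t$ be the least tier at which it is inserted. We open a chain for $x$ with one node in each of the tiers $t,\dots,L$.

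Set $i_1=t$. Let $i_{j+1}$ be the first tier at which the toll of $x$ is less than half of $\beta_j:=\tau_{i_j}(x)$. At tier $i_j$, use a node attaining $\beta_j$. At every other tier, apply $\operatorname{next}$ to the preceding node. By (2), the node at tier $i$ is within distance $2\tau_i(x)$ of $x$.

The segment beginning at $i_j$ has link and opening costs at most $\beta_j$, apart from prepaid costs. The link to the following segment has length at most $\beta_j+\beta_{j+1}\le\frac32\beta_j$. So the chain costs at most $5\tau_t(x)$.

If $x$ was inserted from $x'$, supply its first node from the chain of $x'$. This link has length at most

$$2\tau_{t-1}(x')+d(x,x')+\tau_t(x)\le3d(x,x')+3\tau_{t-1}(x).$$

The chain and this link together cost at most 11 times the price of the insertion. A node on several chains keeps any one of its suppliers. At most $|S_0|$ facilities are opened.

Finally, send each client $x$ to the last node of the chain of its nearest $x'\in S$. The distance is at most $d(x,x')+2\tau_L(x')\le3d(x,S)+2\tau_L(x)$. □

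### 3.3 Sampling at all radii

**Lemma 3.2.** *Given rational $\lambda:X\to\mathbb R_{\ge0}$, one can compute in polynomial time the distribution of a random set $Z\subseteq X$, with at most $|X|+1$ outcomes, such that*

*(i) $\Pr[p\in Z]=\min\{1,\lambda(p)\}$ for every $p$, and $|Z|\le\lceil\lambda(X)\rceil$;*

*(ii) $\Pr[d(x,Z)\le24r]\ge\min\{1,\lambda(B(x,r)\cap X)\}$ for every $x\in X$ and $r>0$.*

*Proof.* See Appendix A.2. □

## 4 Multi-tier location methods

Subsection 4.1 gives the relaxation and chooses the roots. Subsection 4.2 extracts deadlines, and Subsection 4.3 grows a skeleton that meets them.

### 4.1 The flow relaxation

The relaxation has nonnegative variables $y_v$ for $v\in V_0$ and $z_e$ for each arc. It minimizes

$$\sum_{v\in V_0}f(v)y_v+\sum_{(u,v):\,v\notin X}\big(d(u,v)+f(v)\big)z_{uv}+\sum_{(u,x):\,x\in X}a_xd(u,x)z_{ux}.$$

It requires $y(V_0)\le k$. It also requires, separately for each client $x$, a unit flow from $V_0$ to $x$ that starts at most $y_v$ at each $v\in V_0$ and carries at most $z_e$ on each arc $e$.

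Let $\mathrm{LP}$ be the optimal value. Every design gives a feasible solution of the same cost. Since $a_x\ge1$, an optimal solution satisfies $\sum_e|e|z_e\le2\,\mathrm{LP}$.

A path decomposition turns the flow of $x$ into a random *route* $(v_0,\dots,v_{L+1}=x)$ with polynomially many outcomes. For a route of $x$, define

$$N_x(r):=\min\{i:v_i\in B(x,r)\}.$$

If $N_x(\theta)\ge1$, we call the arc of tier $N_x(\theta)$ on the route its *entry arc at radius $\theta$*. By (1), such an arc $e$ with head $v$ satisfies

$$\psi_x(v)\le\theta<\psi_x(v)+|e|.\tag{4}$$

The next lemma chooses the roots and the prepaid set, and conditions the routes to suit them.

**Lemma 4.1.** *In polynomial time one can compute roots $S_0\subseteq X$ with $1\le|S_0|\le k$, a prepaid set $Q$, capacities $\hat z\ge0$, numbers $w_x\ge0$, and an explicit random route $\Pi_x$ for each client, with the following properties. Put*

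$$g_0(x):=\max\{d(x,S_0),\tau_0(x)\},\qquad b_x:=g_0(x)/400,\qquad W:=\sum_e|e|\hat z_e.$$

*(a) The route $\Pi_x$ always satisfies $\psi_x(v_0)\ge b_x$ and $d(v_L,x)\le w_x$.*

*(b) If the head $v$ of $e$ has $\psi_x(v)<b_x$, then $\Pr[e\in\Pi_x]\le\hat z_e$.*

*(c) If $r<b_x$, $i\le L$ and $\Pr[N_x(r)\le i]\ge1/4$, then $\tau_i(x)\le3r$.*

*(d) We have $W+\sum_xa_xw_x\le18\,\mathrm{LP}$, $\ f(Q)\le2\,\mathrm{LP}+4W$, and $\sum_{x\in S_0}\tau_0(x)\le4\,\mathrm{LP}$.*

*Proof.* See Appendix A.3. □

In the lemma and from now on, $N_x$ refers to $\Pi_x$.

### 4.2 Deadlines

We need a tier by which the skeleton should come near $x$ at scale $r$. The mean of $N_x(r)$ is unsuitable, because it may precede the arrival of almost every route. We use the mean of the later half of the distribution:

$$D_x(r):=\max\{\mathbb E[\omega N_x(r)]:0\le\omega\le2,\ \mathbb E\omega=1\}.$$

Here $\omega$ ranges over functions of the route $\Pi_x$.

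**Lemma 4.2.** *Let $r\le R$, and let $\omega$ attain $D_x(R)$. Then*

*(i) $\Pr[N_x(r)\le D_x(r)]>1/2$;*

*(ii) $\mathbb E[\omega(N_x(r)-N_x(R))]\le D_x(r)-D_x(R)$;*

*(iii) $1-(D_x(r)-D_x(R))\le2\Pr[N_x(r)=N_x(R)]$.*

*Proof.* If the event $N_x(r)>D_x(r)$ had probability at least $1/2$, its normalized indicator would contradict the definition of $D_x(r)$. This gives (i). Part (ii) holds because $\omega$ is admissible for $D_x(r)$. Part (iii) follows from (ii), since $N_x(r)-N_x(R)$ is a nonnegative integer and $\omega\le2$. □

### 4.3 Rounding algorithm

Set $K:=4096$. Choose a power of two $r_{\min}$ such that $Kr_{\min}$ is smaller than every positive distance and every positive toll. A *scale* is a power of two that is at least $r_{\min}$.

A *request* is a pair $(x,r)$ consisting of a client and a scale with $Kr<g_0(x)$. Every request has $b_x>10r$, and so $N_x(2r)\ge1$. A request is *due* in round $i$ if $D_x(r)<i+1$.

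The algorithm runs rounds $i=1,\dots,L$. Every insertion in round $i$ is at a tier at most $i$. Let $S_i$ be the random set of clients inserted by the end of round $i$, and define

$$g_i(x):=\max\{d(x,S_i),\tau_i(x)\}.$$

This quantity is nonincreasing in $i$ and 1-Lipschitz in $x$. A *direct insertion* of $x$ in round $i$ is an insertion at tier $i$ from a nearest member of $S_{i-1}$. Its price is $g_{i-1}(x)$.

Each round has a sampling phase, which handles long jumps, and a repair phase, which handles short ones.

**Sampling rates.** Assign each node $v$ to a nearest client $\pi(v)$. For a client $p$ and a scale $R$, put

$$\mu_R(p):=2\sum\{\hat z_e:\ e=(u,v),\ \pi(v)=p,\ |e|\ge R/8\}.$$

In round $i$, let $E_{p,R}$ be the event $KR/2<g_{i-1}(p)\le4KR$. The pair $(p,R)$ is *active* if $\Pr[E_{p,R}]>0$ and some due request $(x,r)$ has $d(x,p)\le2r$ and $8r\le R$. Define

$$\lambda(p):=\sum_{R:\,(p,R)\text{ active}}\mu_R(p)\,\frac{\mathbf 1[E_{p,R}]}{\Pr[E_{p,R}]}.\tag{5}$$

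The probabilities are over the preceding rounds. We explain below how to compute them.

**Algorithm 1** (round $i$)

1. *Sampling.* Draw $Z$ by Lemma 3.2 with the rates (5), and insert its members directly.
2. *Repair.* Scan, in a fixed order, the due requests $q=(x,r)$ with $g_{i-1}(x)\le8Kr$. If $x$ is farther than $Kr$ from all clients inserted so far, *select* $q$ and do the following.
   - Put $\Delta_q:=D_x(r)-D_x(2r)$, $\ \ell_q:=r/(2\Delta_q+2)$ and $s_q:=\lceil D_x(2r)\rceil$.
   - If $\Delta_q<7$, insert $x$ directly and put $P_q:=\{x\}$. Otherwise run Algorithm 2.

**Algorithm 2** (relay for $q=(x,r)$ in round $i$)

1. Insert $x$ at tier $s_q+1$ from a nearest member of $S_{s_q}$.
2. Put $\sigma(p):=\max\{\ell_q,\tau_{s_q}(p)\}$ and start with $P_q=\{x\}$. Scan the clients $p\in B(x,4r)$ by nondecreasing $\sigma$, adding $p$ to $P_q$ if $d(p,P_q)>\sigma(p)$.
3. Order $P_q\setminus\{x\}$ along a path of length at most $2\operatorname{mst}(P_q)$, where $\operatorname{mst}$ is minimum spanning tree length. Cut the order into blocks of $h:=i-s_q-1$ points, the last possibly shorter.
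4. Insert the $j$-th point of each block at tier $s_q+1+j$. Insert it from the preceding point, or from $x$ if $j=1$.

Since $q$ is due and $\Delta_q\ge7$, we have

$$h>\Delta_q-3\ge(\Delta_q+1)/2.\tag{6}$$

Thus the relay is well defined and uses only tiers up to $i$.

**Approximation guarantees.** We now state the main result.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, for every instance as in Subsection 2.1, returns a design of cost at most $2\cdot10^9\,\mathrm{LP}$. The number of tiers $L$ and the facility budget $k$ are part of the input.*

The proof rests on three lemmas. The first says that the deadlines are met with no loss from round to round. We write $t^+=\max\{t,0\}$.

**Lemma 4.3.** *For $0\le i\le L$, every client $x$ and every scale $r$,*

$$\Pr[g_i(x)>Kr]\le(D_x(r)-i)^+.\tag{7}$$

*In particular, on every outcome of positive probability,*

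$$D_x(r)\le i\quad\Longrightarrow\quad g_i(x)\le Kr.\tag{8}$$

*Proof.* The left side of (7) vanishes unless $(x,r)$ is a request. For a request, $D_x(r)\ge1$, which settles $i=0$. We proceed by induction on $i$.

We may assume that $(x,r)$ is due, since otherwise the right side is at least one. Lemmas 4.2(i) and 4.1(c) then give $\tau_i(x)\le3r$. It therefore suffices to bound the probability of *failure*, meaning $d(x,S_i)>Kr$. Write

$$\eta:=(D_x(r)-i)^+,\qquad G:=g_{i-1}(x),\qquad A:=B(x,2r)\cap X.$$

We first show that every scale $R\ge8r$ satisfies

$$\Pr[G>KR/4]\le\eta+\mu_R(A).\tag{9}$$

This is immediate unless $(x,R/4)$ is a request. In that case, induction and Lemma 4.2(iii) bound the left side by

$$(D_x(R/4)-i+1)^+\le\eta+2\Pr[N_x(r)=N_x(R/4)].$$

On the last event, a single arc of $\Pi_x$ leads from outside $B(x,R/4)$ to a node $v\in B(x,r)$. Its size exceeds $R/4-r\ge R/8$, and $\pi(v)\in A$. Lemma 4.1(b) now gives (9).

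The repair phase prevents failure when $G\le8Kr$. Divide the other outcomes into the *bands* $\{KR<G\le2KR\}$, for scales $R\ge8r$. For $p\in A$, the Lipschitz property gives

$$\{KR<G\le2KR\}\subseteq E_{p,R}\subseteq\{G>KR/4\}.$$

If band $R$ has positive probability, then $(p,R)$ is active for all $p\in A$. For such a band put

$$\Lambda_R:=\sum_{p\in A}\frac{\mu_R(p)}{\Pr[E_{p,R}]}.$$

If $\Lambda_R\ge1$, then $\lambda(A)\ge1$ throughout the band. Lemma 3.2 gives $d(x,Z)\le48r$, so there is no failure in that band.

If failure is possible at all, let $R$ be the least band of positive probability with $\Lambda_R<1$. Failure then requires $G>KR$. Given the preceding rounds, sampling prevents failure with probability at least

$$\sum_{p\in A}\mu_R(p)\frac{\mathbf 1[E_{p,R}]}{\Pr[E_{p,R}]},$$

because this sum is at most $\min\{1,\lambda(A)\}$. Put $\alpha:=\Pr[KR/4<G\le KR]$. Then $\Pr[E_{p,R}\cap\{G>KR\}]\ge\Pr[E_{p,R}]-\alpha$, and so

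$$\Pr[\text{failure}]\le\Pr[G>KR]-\mu_R(A)+\alpha\Lambda_R\le\Pr[G>KR/4]-\mu_R(A).$$

By (9), this is at most $\eta$. □

**Lemma 4.4.** *The expected total price of the sampling phases is at most $256KW$.*

*Proof.* An active pair $(p,R)$ contributes at most $4KR\mu_R(p)$ to the expected price of a round. Suppose that it is first active in round $i$, because of the request $(x,r)$. If round $i+1$ exists, then (8) gives $g_{i+1}(p)\le(K+2)r\le KR/2$ surely. So the pair is active in at most two rounds. Finally,

$$\sum_{p,R}R\mu_R(p)=2\sum_e\hat z_e\sum_{R\le8|e|}R\le32W.\qquad\square$$

**Lemma 4.5.** *On every outcome of positive probability, the total price of the repair phases is at most $2100KW$.*

*Proof.* See Appendix A.4. □

The idea behind Lemma 4.5 is as follows. After a relay for $q$, a smaller request in the same area can be selected for only two reasons. Its scale may be below $\ell_q$. It is then too small to compete for the arcs of size at least $\ell_q$, which pay for $q$. Or its toll at tier $s_q$ may have been too high. Most of its routes then arrive after tier $s_q$, and it can be charged to arcs of later tiers. Parts (ii) and (i) of Lemma 4.2 support these two charges, respectively.

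**Computational complexity.** The number $M$ of requests is polynomial in the input length. We store the distribution of the algorithm explicitly, as a list of histories with positive probabilities. The rates (5) can then be computed, and a round extends each history in at most $|X|+1$ ways.

After round $i$ we reweight the list. Among all distributions on it that satisfy (7) for that $i$, we find one that minimizes the expected accumulated *sampling* price. This is a feasible linear program, and a basic optimal solution has at most $M+1$ positive entries. Its constraint matrix has entries $0$ and $1$, and its right sides are fixed by the deadlines. Hence the bit lengths do not compound over the rounds.

Reweighting preserves (7), does not increase the expected sampling price, and introduces no new histories. In particular, (8) remains true for all earlier rounds. The three lemmas therefore hold for this deterministic implementation, which runs in polynomial time.

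*Proof of Theorem 4.1.* Choose a final history of least sampling price. By Lemmas 4.4 and 4.5, its skeleton has total price at most $2400KW$.

Every route of $x$ has $\psi_x(v_L)\le2d(v_L,x)\le2w_x$. Let $r$ be the least scale with $r\ge2w_x$. Then $D_x(r)\le L$, so (8) gives $g_L(x)\le Kr$. If $r=r_{\min}$, this forces $g_L(x)=0$. Otherwise $r<4w_x$. In both cases $g_L(x)\le4Kw_x$.

Lemmas 3.1 and 4.1(d) now give a design of cost at most

$$22\,\mathrm{LP}+(26400K+4)W+20K\sum_xa_xw_x\le\big(22+18(26400K+4)\big)\mathrm{LP}\le2\cdot10^9\,\mathrm{LP}.\qquad\square$$

## 5 Discussion

With one metric and demands of at least one, the total cost of a tiered service system can be approximated within a factor that does not depend on the number of tiers. This holds even when the tiers have unrelated candidate sets and opening costs, and the facilities are budgeted. By Proposition 2.1, the same is false for the longest trip unless P = NP.

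Our constant is far too large to serve as a practical guarantee, and we have not tested the method computationally. Two directions remain open.

**Modeling considerations.** Our proof uses the same cost per unit distance on every agent link. We do not know whether arbitrary tier-dependent rates admit a constant factor. We also do not treat capacities, budgets on sites, or the unrelated agent and client metrics of [20].

**Approximation performance.** We have made no attempt to optimize the constants. It would be useful to determine the true integrality gap of the flow relaxation.

## A Omitted proofs

### A.1 Proof of Proposition 2.1

Take a set cover instance with budget $k$. In its incidence graph, replace every edge by a path of $L+1$ unit edges. Let $V_0$ be the sets, $X$ the elements, and $V_i$ the path vertices at distance $i$ from the set end. Use graph distances, truncated at $L+1$. A cover by $k$ sets gives a design whose links all have length one.

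Conversely, suppose that all links of a design are shorter than $L+1$. Consider a supply path $v_0,\dots,v_{L+1}=x$, and put $j=\lfloor L/2\rfloor+1\le L$.

For $i\le j$, a graph path from $v_{i-1}$ to $v_i$ through an element has length at least $2L+3-2i\ge L+1$. So $v_j$ is connected to $v_0$ without passing through an element. For $i>j$, a graph path from $v_{i-1}$ to $v_i$ through a set has length at least $2i-1\ge L+1$. So $v_j$ is connected to $x$ without passing through a set.

Thus $v_j$ lies on a subdivided edge joining $v_0$ to $x$, and the open facilities form a cover. □

### A.2 Proof of Lemma 3.2

We build successively coarser partitions $\mathcal P_j$ of $X$, whose parts have diameter at most $4^{j+1}$. Start with singletons, at an index $j_0$ for which $4^{j_0}$ is below every distance between distinct clients.

Given $\mathcal P_{j-1}$, let $U_x$ be the union of its parts that meet $B(x,4^j)$. Every point of $U_x$ is within $2\cdot4^j$ of $x$. Scan these sets by nonincreasing $\lambda(U_x)$, and accept a set if it is disjoint from those already accepted. The accepted sets and the untouched parts form $\mathcal P_j$. Stop once $4^j$ is at least the diameter of $X$.

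Each $U_x$ meets an accepted set of at least the same mass, and that set lies within $6\cdot4^j$ of $x$. Consequently, for every $x$ and $r>0$, some part of some partition lies within $24r$ of $x$ and has mass at least $\lambda(B(x,r)\cap X)$. Indeed, take $r\le4^j<4r$. Below the range of indices use $\{x\}$, and above it use the last partition.

Order $X$ so that every part of every partition is consecutive. In this order, lay out adjacent half-open intervals of lengths $\lambda(p)$. Draw $\xi$ uniformly from $[0,1)$, and put $p$ in $Z$ if its interval meets $\xi+\mathbb Z$. An interval of length $m$ is met with probability $\min\{1,m\}$ and contains at most $\lceil m\rceil$ of these points. This proves (i) and (ii). The outcome changes only when $\xi$ passes an interval endpoint modulo one. □

### A.3 Proof of Lemma 4.1

Fix an optimal solution $(y,z)$ and its routes. Extend $y$ by zero outside $V_0$.

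**Centers.** Let $\rho(x)$ be the least $r$ with $y(B(x,r))\ge1/2$. A route of $x$ has $\psi_x(v_0)\ge\rho(x)$ with probability greater than $1/2$.

Scan the clients by nondecreasing $\rho$. Make $x$ a *center* unless an earlier center lies within $4\rho(x)$ of it. Every client $x$ then has a center $c(x)$ with $d(x,c(x))\le4\rho(x)$ and $\rho(c(x))\le\rho(x)$.

For a center $c$, let $R_c$ be half the distance to the nearest other center, or $\infty$ if there is none. Then $R_c>2\rho(c)$. By (3), the sets $U_c:=\{v:\psi_c(v)<R_c\}$ are disjoint.

For each center, prepay a cheapest node of $B(c,\rho(c))\cap V_0$. This costs at most $2\,\mathrm{LP}$ in total. It gives $\tau_0(c)\le\rho(c)$ for centers and $\tau_0(x)\le5\rho(x)$ for all clients.

Apply (4) to the routes of $c$ and the radii $\theta\in[0,\rho(c))$. It shows that the arcs with heads in $U_c$ have $\sum|e|z_e\ge\rho(c)/2$. Hence $\sum_c\tau_0(c)\le4\,\mathrm{LP}$.

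**Roots.** Put $\delta_c:=(1-y(U_c))^+\le1/2$. Draw $S_0$ by Lemma 3.2, with mass $1-\delta_c$ on each center and zero elsewhere. Then $1\le|S_0|\le k$ and $\Pr[c\notin S_0]=\delta_c$.

If $c\notin S_0$, then there are at least two centers, and the mass within $2R_c$ of $c$ is at least one. So $d(c,S_0)\le48R_c$.

Let $\kappa_c=2$ if $c\in S_0$, and $\kappa_c=2+1/\delta_c$ otherwise. Then $\mathbb E\kappa_c\le3$. Set $\hat z_e=2\kappa_cz_e$ if the head of $e$ lies in $U_c$, and $\hat z_e=4z_e$ if it lies in no such set.

**Routes.** Fix $S_0$ and a client $x$, and let $c=c(x)$.

*Case 1.* Suppose that $c\in S_0$ or $R_c\le8\rho(x)$. Then $g_0(x)\le388\rho(x)$, so $b_x\le\rho(x)$. Condition the route on $\psi_x(v_0)\ge\rho(x)$. This multiplies probabilities by at most $2$.

*Case 2.* Suppose that $c\notin S_0$ and $R_c>8\rho(x)$. Then $d(x,c)<R_c/2$ and $g_0(x)\le49R_c$. So every node with $\psi_x(v)<b_x$ lies in $U_c$. Condition the route on $v_0\notin U_c$. This multiplies probabilities by at most $1/\delta_c$.

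In either case, let $w_x$ be twice the conditional mean of $d(v_L,x)$. Condition further on $d(v_L,x)\le w_x$, which multiplies probabilities by at most $2$. The resulting route $\Pi_x$ satisfies (a) and (b).

Over the choice of $S_0$, we have $\mathbb EW\le12\,\mathrm{LP}$ and $\mathbb E\sum_xa_xw_x\le6\,\mathrm{LP}$. Enumerate the outcomes, and keep one for which the sum is at most $18\,\mathrm{LP}$.

**Prepaid sites.** Put $\hat y(v):=\sum_u\hat z_{uv}$. For $1\le i\le L$, let $\rho_i(x)$ be the least $r$ with $\hat y(B(x,r)\cap V_i)\ge1/4$. It exists because $\hat z\ge z$.

Scan the sets $B(x,\rho_i(x))\cap V_i$ by nondecreasing radius. Accept a set if it is disjoint from those already accepted, and prepay a cheapest node in it. Over all tiers, this costs at most $4\sum_vf(v)\hat y(v)\le4W$, which completes (d). The set of any client meets an accepted set of no larger radius, so (3) gives $\tau_i(x)\le3\rho_i(x)$. These prepayments do not change $\tau_0$.

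It remains to prove (c). By (a), its hypothesis forces $i\ge1$. If $B(x,r)$ contains a node of a tier less than $i$, then (2) gives $\tau_i(x)\le r$. Otherwise, $N_x(r)\le i$ implies $v_i\in B(x,r)$. Then (b) gives $\hat y(B(x,r)\cap V_i)\ge1/4$, and so $\tau_i(x)\le3r$. □

### A.4 Proof of Lemma 4.5

Fix an outcome of positive probability. All requests in this proof are selected ones. We write $q=(x,r)$, $q'=(x',r')$, and so on, and let $i_q$ be the round in which $q$ is selected.

**The price of one repair.** A direct insertion in the repair phase has price at most $8Kr$. In a relay, inserting $x$ has price $g_{s_q}(x)\le2Kr$, by (8).

Each $p\in P_q\setminus\{x\}$ is farther than $\sigma(p)$ from every other point of $P_q$. Rooting a minimum spanning tree at $x$ therefore gives

$$\sum_{p\in P_q\setminus\{x\}}\sigma(p)\le\operatorname{mst}(P_q).$$

So the tolls in Step 4 of Algorithm 2 sum to at most $\operatorname{mst}(P_q)$. The distances within blocks sum to at most $2\operatorname{mst}(P_q)$. By (6), the distances from $x$ to the first points of the blocks sum to at most

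$$4r\Big(1+\frac{|P_q|-1}{h}\Big)\le4r+16\ell_q(|P_q|-1)\le4r+16\operatorname{mst}(P_q).$$

In both cases,

$$\text{the price of the repair for }q\text{ is at most }8Kr+19\operatorname{mst}(P_q).\tag{10}$$

**A forest of requests.** If $q'$ is selected after $q$, then the selection rule gives

$$Kr'<d(x',P_q)\le d(x',x).\tag{11}$$

The *parent* of $q'$ is the last request $q$ selected before it with $d(x,x')\le6r$, if there is one. By (11), a child has $r'<6r/K$. Call $q'$ *late* if its parent $q$ ran a relay and $\tau_{s_q}(x')>Kr'$. We note that

$$\text{a child }q'\text{ of }q\text{ with }d(x,x')\le4r\text{ and }r'>\ell_q\text{ is late.}\tag{12}$$

Indeed, without a relay we would have $\ell_q>r/16>r'$. With a relay, (11) and Step 2 of Algorithm 2 give $Kr'<\max\{\ell_q,\tau_{s_q}(x')\}$.

**Claim 1.** *Suppose that $q'$ is selected after $q$, and $v\in B(x,5r)\cap B(x',7r')$. Then $d(x,x')\le6r$ and $q'$ is a descendant of $q$. Every $q''$ strictly between them in the forest has $v\in B(x'',7r'')$.*

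*Proof.* By (3) and (11), $Kr'<d(x,x')\le5r+7r'$. Hence $7r'\le r$ and $d(x,x')\le6r$. So $q'$ has a parent $q''$, which either is $q$ or is selected after $q$. In the second case, $\psi_{x''}(v)\le6r''+7r'\le7r''$, and we repeat the argument with $q''$ in place of $q'$. □

Let $e$ be an arc with head $v\in B(x,5r)$. A child $q'$ of $q$ *hides* $e$ if $v\in B(x',7r')$ and $|e|<r'$. If no child hides it, $e$ is *exposed* to $q$. Put

$$\operatorname{ex}(q):=\sum_{e\text{ exposed to }q}\hat z_e\min\{|e|,r\}.$$

**Claim 2.** $\sum_q\operatorname{ex}(q)\le3W$.

*Proof.* Fix $e$ with head $v$. By Claim 1, the requests with $v\in B(x,5r)$ lie on one path of the forest, along which the scales at least halve. Those with $r\le|e|$ therefore have total scale at most $2|e|$. If two of them have scale greater than $|e|$, then $e$ is hidden by the child of the earlier one on this path. So $e$ is exposed to at most one request with $r>|e|$. □

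**Claim 3.** $\operatorname{mst}(P_q)\le4\operatorname{ex}(q)+60\sum_{q'\text{ child of }q}r'$.

*Proof.* For $0<\theta<r$, join two points of $P_q$ if their distance is at most $4\theta$. Let $m(\theta)$ be the number of components. Every point is within $4r$ of $x$, so Kruskal's algorithm gives

$$\operatorname{mst}(P_q)\le4\int_0^rm(\theta)\,d\theta.$$

For a component $C$, put $M_C:=\bigcup_{p\in C}B(p,\theta)\subseteq B(x,5r)$. Nodes belonging to the sets of different components are more than $2\theta$ apart. In particular, these sets are disjoint.

Take $p\in C$. Since $g_0$ is 1-Lipschitz, $b_p>9r$, whereas $M_C\subseteq B(p,9r)$. So the route of $p$ starts outside $M_C$ and ends inside it. By Lemma 4.1(b), the arcs entering $M_C$ have total capacity at least one.

Let $\gamma(v):=\min_{p\in P_q}\psi_p(v)$. For $v\in M_C$, the minimum is attained in $C$. By (1), an arc $e$ that enters $M_C$ at $v$ satisfies

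$$\gamma(v)\le\theta<\gamma(v)+|e|.$$

For each $\theta$, an arc enters at most one set $M_C$. Thus the components whose entering arcs are all exposed contribute at most $\operatorname{ex}(q)$ to the integral.

Now suppose that a child $q'$ hides an arc entering $M_C$ at $v$. By (3), $|\gamma(v)-d(x',P_q)|\le7r'$. Therefore

$$d(x',P_q)-7r'\le\theta\le d(x',P_q)+8r'.$$

By (11), this implies $\theta>7r'$. Any two nodes of $B(x',7r')$ are at most $14r'<2\theta$ apart, so this ball meets only one set $M_C$. Hence $q'$ accounts for at most $15r'$ of the integral. □

**Claim 4.** $r\le4\operatorname{ex}(q)+30\sum_{q'\text{ late child of }q}r'$.

*Proof.* Let $\omega$ attain $D_x(2r)$. For each route of $x$, classify the radii $\theta\in[r,2r)$ by their entry arcs. We bound the expected measure of each class, weighted by $\omega$.

*Case 1: the arc has size less than $\ell_q$.* There are at most $N_x(r)-N_x(2r)+1$ entry arcs. By (4) and Lemma 4.2(ii), this class contributes at most $\ell_q(\Delta_q+1)=r/2$.

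*Case 2: the arc is exposed to $q$.* By (4), Lemma 4.1(b) and $\omega\le2$, this class contributes at most $2\operatorname{ex}(q)$.

*Case 3: the arc has size at least $\ell_q$ and is hidden by a child $q'$.* Then $r'>\ell_q$ and $d(x,x')\le2r+7r'\le4r$. By (12), $q'$ is late. By (3) and (4), $\theta$ lies in $[d(x,x')-7r',\,d(x,x')+8r']$. So $q'$ accounts for at most $15r'$.

The three classes cover an interval of length $r$, and $\mathbb E\omega=1$. Rearranging gives the claim. □

**Claim 5.** *The scales of the late requests sum to at most $8W$.*

*Proof.* Let $q'$ be late, with parent $q$. Since $\tau_{s_q}(x')>6r'$, Lemma 4.1(c) gives $\Pr[N_{x'}(2r')\le s_q]<1/4$. Since $q'$ is due when it is selected, Lemma 4.2(i) gives $\Pr[N_{x'}(r')\le i_{q'}]>1/2$. So with probability at least $1/4$,

$$s_q<N_{x'}(2r')\le N_{x'}(r')\le i_{q'}.$$

Say that $q'$ *charges* the arcs whose head is in $B(x',2r')$ and whose tier is in $(s_q,i_{q'}]$. On the displayed event, all entry arcs for radii in $[r',2r')$ are charged. By (4) and Lemma 4.1(b),

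$$r'\le4\sum_{e\text{ charged by }q'}|e|\hat z_e.$$

It remains to show that no arc is charged three times. Suppose that $e$ is charged by $q_1,q_2,q_3$, selected in this order, where $q_1=(x_1,r_1)$. By Claim 1 they lie on one path of the forest. So the parent $q=(x,r)$ of $q_3$ lies strictly between $q_1$ and $q_3$.

Claim 1 puts the head of $e$ in $B(x,7r)$. Applied again, to $q_1$ and $q$, it gives $d(x_1,x)\le6r_1$. By (11), $Kr<6r_1$. Now (8) yields

$$d(x_1,S_{s_q})\le6r_1+2Kr<18r_1.$$

The tier of $e$ is greater than $s_q$ and at most $i_{q_1}$. So all of $S_{s_q}$ had been inserted before round $i_{q_1}$. This contradicts the selection of $q_1$. □

**Conclusion.** Claims 2, 4 and 5 give

$$\sum_qr\le12W+240W=252W.$$

Claims 2 and 3 then give

$$\sum_q\operatorname{mst}(P_q)\le12W+60\cdot252W=15132W.$$

By (10), the total price of the repairs is at most $2016KW+19\cdot15132W\le2100KW$. □
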